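# Remembering the dither: bits versus accuracy in quantized compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dithered quantized compressive sensing, projected back projection has an error decaying like $m^{-1/2}$ with the number $m$ of measurements, and it never reads the dither. The decoders that reach $m^{-1}$ do read it. We study decoders that hold only $B$ bits about an i.i.d. uniform dither. We consider sparse vectors and low-rank matrices of complexity $w$ in the unit ball, a resolution $\delta\le1$, the range $Cw\le m\le e^w$, and success with probability $3/4$ for each fixed signal.

For low-rank matrices, we show that the best error over all records, all decoders and all fixed or random sensing matrices normalized as in the restricted isometry property has order
$$\frac{\delta w}{\sqrt{m\,(\min(B,m)+w\log(m/w))}}.$$
For $k$-sparse vectors in $\mathbb R^n$, this holds up to a factor $\log(en/k)$. A different law governs i.i.d. Gaussian matrices when the record is computed from the dither alone. For unit-norm signals and $Cw/m\le\eta\le c\sqrt{w/(m\log(m/w))}$, the number of bits needed for an error $\delta\eta$ has exact order $\frac w\eta\log\frac{w}{m\eta^2}$.

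## 1 Introduction

Compressive sensing estimates a signal $x$ in a low-complexity set $\mathcal K\subset\mathbb R^n$ from $m$ linear measurements $\Phi x$. Its usual hypothesis is the restricted isometry property, or RIP$(\mathcal K,\epsilon)$, which asks that $|\frac1m\|\Phi u\|^2-\|u\|^2|\le\epsilon\|u\|^2$ on $\mathcal K$. Quantized compressive sensing (QCS) also accounts for the digitization of the measurements. Xu, Schellekens and Jacques [1] (see also [2]) studied the model
$$y=\delta\Big\lfloor\frac{\Phi x+\xi}{\delta}\Big\rfloor,\qquad \xi_i\sim_{\rm i.i.d.}\mathcal U([0,\delta)),\tag{1}$$
where $\xi$ is the *dither*. Their decoder is the projected back projection (PBP) $\mathcal P_{\mathcal K}(\frac1m\Phi^\top y)$, where $\mathcal P_{\mathcal K}$ returns a nearest point of $\mathcal K$. For the usual random RIP constructions, they bound its error by $O((1+\delta)\sqrt{w/m})$ up to logarithms, with $w$ the complexity of $\mathcal K$. They suggest that enforcing consistency with $y$ could improve the decay to $1/m$.

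Testing consistency requires the dither, while PBP allows the sensor to discard it. How far PBP can be improved therefore depends on how much of $\xi$ is stored or transmitted.

**Contributions:** We give the decoder an arbitrary $B$-bit record of $\xi$, made without knowledge of the signal. Set
$$\mathcal E(p,B):=\frac{p}{\sqrt{m\,(\min(B,m)+p\log(m/p))}},\qquad \eta_0:=\mathcal E(w,0)=\sqrt{\frac{w}{m\log(m/w)}}.$$
Under the assumptions listed below, we prove two trade-offs.

First, optimize over all fixed or random matrices with $\mathbb E\|\Phi u\|^2\le2m\|u\|^2$ on $\mathcal K$. This class contains every RIP$(\mathcal K,1)$ matrix. The best accuracy $\delta\eta^*$ for signals in the unit ball satisfies
$$c\,\mathcal E(d,B)\le\eta^*\le C\,\mathcal E(w,B),\tag{2}$$
where $d=w$ for low-rank matrices and $d=k$ for $k$-sparse vectors. The lower bound allows the record to depend on $\Phi$. In particular, an accuracy $A\delta d/m$ requires $B\ge cm/A^2-d\log(m/d)$, whatever the RIP matrix.

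Second, let $\Phi$ be Gaussian, let the record depend on $\xi$ alone, and let the signals have unit norm. The least number of bits allowing an accuracy $\delta\eta$ satisfies
$$B^*(\eta)\ \begin{cases}=0,&\eta\ge C\eta_0,\\[1mm] \asymp\dfrac w\eta\log\dfrac{w}{m\eta^2},&Cw/m\le\eta\le c\eta_0,\\[2mm] =\infty,&\eta<cw/m.\end{cases}\tag{3}$$

For large $m/w$, the cost in (3) jumps from zero to more than $\sqrt{wm}$ bits while the accuracy improves by only a constant factor. The rate $w/m$ costs $\Theta(m\log(m/w))$ bits. Gaussian matrices are thus far from optimal with such records. With $B=\sqrt{wm}$, their error still has order $\delta\eta_0$, whereas a RIP matrix with repeated rows reaches $O(\delta(w/m)^{3/4})$.

**Prerequisites and Assumptions:** The set $\mathcal K$ is one of the following.

- The $k$-sparse vectors, $2\le k\le n$, with $w=k\log(en/k)$ and $d=k$.
- The $n_1\times n_2$ matrices of rank at most $r\le n_1\le n_2$, identified with vectors of length $n=n_1n_2$, with $w=d=rn_2$.

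In both cases, $\mathcal K$ contains a subspace of dimension $d$. We assume throughout that
$$0<\delta\le1,\qquad C_0w\le m\le e^w,$$
for a large universal constant $C_0$. This forces $w$ to be large. Since $n\le e^w$, the upper limit on $m$ holds in the whole compressive range $m\le n$.

The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. The unit ball and sphere are $\mathbb B^n$ and $\mathbb S^{n-1}$. Entropy $H$ and mutual information $I$ use natural logarithms. The matrix $\Phi$ has rows $a_i$ and is independent of $\xi$. It is *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

A *$B$-bit scheme* consists of a record $S=S(\xi)$ taking at most $2^B$ values and a decoder $\hat x(\Phi,y,S)$. In an *informed* scheme, $S$ may also depend on $\Phi$. A scheme has *accuracy $\delta\eta$ on $\mathcal X$* if
$$\mathbb P(\|\hat x-x\|\le\delta\eta)\ge3/4\quad\text{for every fixed }x\in\mathcal X.$$
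Lower bounds for this non-uniform criterion also apply to uniform guarantees. In all proofs, we divide $x,\xi,y$ by $\delta$. The resolution is then $1$, the target accuracy is $\eta$, and the unit sphere becomes the sphere of radius $R=1/\delta\ge1$.

Let $\|\cdot\|_\sharp$ be the $\ell_1$-norm or the nuclear norm. Let $\mathcal D$ be the set of $u\in\mathbb B^n$ with $\|u\|_\sharp\le3\sqrt k$ or $\|u\|_\sharp\le3\sqrt r$, respectively. We use five standard facts [15–18].

- **(F1)** The set $\mathcal D$ contains $(\mathcal K-\mathcal K)\cap\mathbb B^n$. It contains $(z-x)/\|z-x\|$ whenever $x\in\mathcal K$, $z\ne x$ and $\|z\|_\sharp\le\|x\|_\sharp$. For $g\sim\mathcal N(0,I_n)$ and any orthogonal projector $P$, $\mathbb E\sup_{u\in\mathcal D}\langle Pg,u\rangle^2\le Cw$.
- **(F2)** If $A$ is Gaussian with $m'\ge Cw$ rows, then with probability at least $0.99$, $|\frac1{m'}\|Au\|^2-1|\le\frac14$ for all unit $u\in\mathcal D$. On this event, if $x\in\mathcal K$ and $\|Ax-b\|\le\tau\sqrt{m'}$, minimizing $\|z\|_\sharp$ subject to $\|Az-b\|\le\tau\sqrt{m'}$ recovers $x$ within $3\tau$.
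- **(F3)** There are a unit vector $\mathbf e$ and a $\frac12$-separated set $\mathcal V$ of unit vectors orthogonal to $\mathbf e$ such that $\log|\mathcal V|\ge cw$ and $\operatorname{span}(\mathbf e,v)\subset\mathcal K$ for all $v\in\mathcal V$.
- **(F4)** (Fano's inequality) If a random vector $u$ lies in each ball of radius $\eta$ with probability at most $p$, and $\mathbb P(\|\hat u-u\|\le\eta)\ge\frac12$, then $I(u;\hat u)\ge\frac12\log\frac1p-\log2$.
- **(F5)** The density of $\mathcal N(0,\tau^2)$ reduced modulo $1$ is at most $1+1/(\sqrt{2\pi}\,\tau)$. It lies in $[\frac12,2]$ when $\tau\ge\frac12$.

**Paper organization:** Sec. 2 bounds the information in one quantized measurement whose dither is partly known. Sec. 3 derives the lower bounds in (2) and (3). Sec. 4 constructs the schemes giving the upper bounds.

**Related works:** The QCS results known to us treat the two extreme cases. Without using the dither, PBP [1, 2] and the generalized Lasso [3] achieve a decay in $m^{-1/2}$. With the dither known, a decay in $1/m$, up to logarithms, holds for random frames [4] and for Gaussian or sub-Gaussian QCS [5, 6]. The counting bound in [6] and the recent lower bounds for approximately sparse signals in [7] do not measure the decoder's knowledge of the dither. We know of no earlier result on the trade-off between these extremes.

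A helper that describes additive noise to a receiver has been studied in channel coding [8] and in parameter estimation [9]. There, the transmitter chooses its modulation, whereas our encoder is constrained by (1). The factor $\sqrt{\log(m/w)}$ at the endpoint $B=0$ reflects a classical effect in location estimation, for densities that vanish linearly at an edge [10].

Several proof ideas are borrowed. Theorem 3.1 uses the chain-rule proof of Shearer's inequality [11]. The leave-one-out posteriors in Theorem 3.2 are inspired by extrinsic information in coding theory [12]. Sec. 4 uses an argument in the style of the small-ball method [13], the Gaussian decomposition of [14], and a one-sided variant of consistent basis pursuit [19].

## 2 Information in one dithered measurement

Partial knowledge of a dither value is described by a posterior law $\mu$ on $[0,1)$. We bound what one measurement then reveals about a small Gaussian shift $\theta\sim\mathcal N(0,\sigma^2)$.

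For $Z\ge0$, write $\operatorname{Ent}Z=\mathbb EZ\log Z-\mathbb EZ\log\mathbb EZ$. For a function $f\ge0$ and a finite measure $\mu$ on $[0,1)$ of mass $|\mu|$, define
$$J_\sigma(f):=\int_{\mathbb R}\operatorname{Ent}[f(s+\theta)]\,ds,\qquad q_\mu(s):=\mu([-s,1-s)),\qquad J_\sigma(\mu):=J_\sigma(q_\mu).$$
The functional $\operatorname{Ent}$ is convex and positively homogeneous. Hence $J_\sigma$ is positively homogeneous and subadditive.

Let $t$, $\theta$ and $\xi\sim\mu$ be independent, and suppose that $t$ has a density at most $\rho$ modulo $1$. Given $t$ and $\theta$, the probability that $\lfloor t+\theta+\xi\rfloor=j$ is $q_\mu(t+\theta-j)$. Therefore
$$I(\theta;\lfloor t+\theta+\xi\rfloor\mid t)=\mathbb E_t\sum_{j\in\mathbb Z}\operatorname{Ent}_\theta[q_\mu(t-j+\theta)]\le\rho\,J_\sigma(\mu).\tag{4}$$

**Proposition 2.1 (Three kinds of posterior).**

*(a) For every $\mu$, $J_\sigma(\mu)\le C\sigma|\mu|$.*

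*(b) If $\mu$ has a density bounded by $L$, then for every $h>0$,*
$$J_\sigma(\mu)\le4\sigma^2L\log(1+|\mu|/h)+C\sigma h.$$

*(c) If $\mu$ has the density $z\mapsto(1-|Nz-j|)_+$ for integers $0<j<N$, then $J_\sigma(\mu)\le4\sigma^2$.*

*Proof.* For a bounded interval $A$, we have $\operatorname{Ent}[1_A(s+\theta)]=-p\log p$ with $p=\mathbb P(s+\theta\in A)$. Moreover,
$$-p\log p\le\sqrt{\min(p,1-p)}\le\mathbb P\big(|\theta|\ge\operatorname{dist}(s,\partial A)\big)^{1/2}.$$
Integrating in $s$ gives $J_\sigma(1_A)\le C\sigma$. The superlevel sets of a unimodal function are intervals, so subadditivity gives
$$J_\sigma(f)\le C\sigma\sup f\quad\text{for compactly supported unimodal }f.\tag{5}$$
The function $q=q_\mu$ is nondecreasing for $s\le0$ and nonincreasing for $s\ge0$, with $q(0)=|\mu|$. This proves (a).

The Gaussian logarithmic Sobolev inequality [17] states that $\operatorname{Ent}[F(\theta)^2]\le2\sigma^2\mathbb EF'(\theta)^2$ for Lipschitz $F$. Integrating it over translations yields
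$$J_\sigma(F^2)\le2\sigma^2\int (F')^2.\tag{6}$$

For (b), write $q=F^2+\frac{qh}{q+h}$ with $F=q/\sqrt{q+h}$. The second term is unimodal and at most $h$, so (5) applies to it. Since $|q'|\le L$ and $q$ is unimodal,
$$\int(F')^2\le\int\frac{(q')^2}{q+h}\le L\int\frac{|q'|}{q+h}=2L\log(1+|\mu|/h),$$
and (6) gives (b).

For (c), the density $g$ is $N$-Lipschitz and vanishes at both ends of its support. Hence $g(z)^2\le2N\min\{\mu([0,z)),\mu([z,1))\}$, which gives $(q')^2\le2Nq$. The derivative $q'$ is supported on a set of length $4/N$. Applying (6) to $F=\sqrt q$ proves (c). ∎

## 3 Error decay limits with a $B$-bit record

We first treat arbitrary matrices. The idea is to give the decoder a blurred copy of the dither for free. The record can then help only on rows where this copy leaves the quantizer output undecided. For a random signal, each row is rarely of that kind.

**Theorem 3.1 (Lower bound for all RIP matrices).** *Suppose that $\mathbb E\|\Phi u\|^2\le2m\|u\|^2$ for all $u\in\mathcal K$. If an informed $B$-bit scheme has accuracy $\delta\eta$ on $\mathcal K\cap\mathbb B^n$, then $\eta\ge c\,\mathcal E(d,B)$.*

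*Proof.* Put $\sigma=100\eta$. Since $\mathcal E(d,B)\le1$, we may assume $0<\sigma\le1/4$. On a $d$-dimensional subspace $V\subset\mathcal K$, draw independently
$$x_0\sim\mathcal N\big(0,\tfrac1{16d}I_V\big),\qquad u\sim\mathcal N\big(0,\tfrac{\sigma^2}dI_V\big),$$
and set $x=x_0+u$. Then $\mathbb E\|x\|^2\le1/8$, so $\|x\|\le1\le R$ with probability at least $7/8$. Thus $\hat x-x_0$ is $\eta$-close to $u$ with probability above $1/2$.

The maximum of the density of $u$, multiplied by the volume of a ball of radius $\eta$, is at most $(\sqrt e\,\eta/\sigma)^d\le e^{-4d}$. By (F4),
$$d\le I(u;y,S\mid x_0,\Phi).\tag{7}$$
We now fix $\Phi$, and average over it at the end.

Let $s_i=\|P_Va_i\|/\sqrt d$, so that $\mathbb E\sum_is_i^2\le2m$. A row with $s_i=0$ has $y_i=0$ and contributes nothing to the bounds below. For the other rows, put
$$t_i=\langle a_i,x_0\rangle,\qquad\theta_i=\langle a_i,u\rangle\sim\mathcal N(0,\sigma^2s_i^2),\qquad\rho_i=1+2/s_i.$$
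By (F5), both $t_i$ and $t_i+\theta_i$ have densities at most $\rho_i$ modulo $1$.

*Step 1: revealing the whole dither.* Apply (4) and Prop. 2.1(a) to point masses:
$$I(u;y,S\mid x_0)\le I(u;y\mid x_0,\xi)\le\sum_iI(\theta_i;y_i\mid t_i,\xi_i)\le C\sigma\sum_i(s_i+2).$$
Averaging over $\Phi$ and using (7) gives
$$\sigma\ge cd/m.\tag{8}$$
This proves the theorem when $B\ge m$.

*Step 2: revealing a blurred dither.* Fix a real $N\ge1$. Set $N_i=\lceil N\rho_i\rceil$ and $G_i=\lfloor N_i\xi_i+U_i\rfloor$, with fresh independent $U_i\sim\mathcal U([0,1))$. Set $G_i=0$ if $s_i=0$. Since $G$ is independent of $(x_0,u)$,
$$I(u;y,S\mid x_0)\le I(u;y\mid x_0,G)+I(u;S\mid y,x_0,G).\tag{9}$$

The measure $\mu_{ij}=\mathbb P(\xi_i\in\cdot\,,\,G_i=j)$ has density $(1-|N_iz-j|)_+$ on $[0,1)$. We use Prop. 2.1(c) for $0<j<N_i$, and Prop. 2.1(b) with $L=1$ and $h=\sigma$ for $j\in\{0,N_i\}$. The $y_i$ are independent given $(u,x_0,G)$, so (4) yields
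$$\begin{aligned}I(u;y\mid x_0,G)&\le\sum_i\rho_i\sum_jJ_{\sigma s_i}(\mu_{ij})\\&\le C\sigma^2\sum_i\rho_i\big(s_i^2N_i+s_i^2\log(1+\tfrac1\sigma)+s_i\big)\\&\le C\sigma^2\big(N+\log(1+\tfrac1\sigma)\big)\sum_i(s_i+2)^2.\end{aligned}\tag{10}$$

*Step 3: the value of the record.* Given $G$, the $\xi_i$ are independent, and $\xi_i$ lies in an interval of length at most $2/N_i$. Let $T$ be the set of rows with $s_i>0$ for which $z\mapsto\lfloor t_i+\theta_i+z\rfloor$ is not constant on this interval. The set $T$ is a function of $(x,G)$, and
$$\mathbb P(i\in T\mid G)\le2\rho_i/N_i\le2/N.$$
The vector $y$ is a function of $(x,G,\xi_T)$, and $u$ is independent of $(S,x_0,G)$. Hence
$$I(u;S\mid y,x_0,G)\le I(u,y;S\mid x_0,G)=I(y;S\mid u,x_0,G)\le I(\xi_T;S\mid u,x_0,G).$$

For a value $g$ of $G$, put $\iota_i(g)=I(\xi_i;S\mid\xi_{<i},G=g)$. These nonnegative numbers sum to at most $B$. For every fixed set $T_0$, the chain rule and the conditional independence of the $\xi_i$ give
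$$I(\xi_{T_0};S\mid G=g)\le\sum_{i\in T_0}\iota_i(g).$$
Since $(u,x_0)$ is independent of $(\xi,G,S)$, we can apply this with $T_0=T$ and average. We obtain
$$I(u;S\mid y,x_0,G)\le2B/N.\tag{11}$$

Combining (7) and (9)–(11), and using (8) inside the logarithm, gives
$$d\le Cm\sigma^2\big(N+\log(m/d)\big)+2B/N.$$
The choice $N=1+4B/d$ yields $d^2\le Cm\sigma^2(B+d\log(m/d))$, as required. ∎

For Gaussian matrices, a record that ignores $\Phi$ is much less useful. We reduce the problem to the posterior of each $\xi_i$ given the record and all other rows, and then show that sharp posteriors cost many bits.

**Theorem 3.2 (Lower bound for Gaussian matrices).** *Let $\Phi$ be Gaussian. Suppose that a $B$-bit scheme, with $S=S(\xi)$, has accuracy $\delta\eta$ on $\mathcal K\cap\mathbb S^{n-1}$, where $0<\eta\le c\eta_0$. Then*
$$\eta\ge c'\frac wm\qquad\text{and}\qquad B\ge c'\,\frac w\eta\log\frac{w}{m\eta^2}.$$

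*Proof.* Put $\sigma=5\eta\le1/2$. With the notation of (F3), draw $v$ uniformly in $\mathcal V$ and set
$$x=\sqrt{R^2-\sigma^2}\,\mathbf e+\sigma v,\qquad t=\sqrt{R^2-\sigma^2}\,\Phi\mathbf e,\qquad\theta=\sigma\Phi v.$$
The vectors $t,\theta,\xi$ are independent with i.i.d. coordinates, and $\theta_i\sim\mathcal N(0,\sigma^2)$. By (F5), $t_i$ and $t_i+\theta_i$ have densities in $[\frac12,2]$ modulo $1$.

*Step 1: reduction to single rows.* The possible signals are more than $2\eta$ apart, so (F4) gives
$$cw\le I(v;y,S\mid\Phi)=H(y\mid S,\Phi)-H(y\mid S,\Phi,v).$$
The first entropy is at most $H(y\mid S,t)$. The second equals $H(y\mid S,t,\theta)$, because $(\xi,S)$ is independent of $(\Phi,v)$. Hence $cw\le I(\theta;y\mid S,t)$.

Let $Z_i=(S,t_{-i},\theta_{-i},y_{-i})$, where the subscript $-i$ omits coordinate $i$. The pair $(t_i,\theta_i)$ is independent of $(\xi_i,Z_i)$. By the chain rule and the independence of the $\theta_i$,
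$$I(\theta;y\mid S,t)\le\sum_iI(\theta_i;y\mid S,t,\theta_{-i})=\sum_iI(\theta_i;y_i\mid t_i,Z_i).$$
Let $\mu_i$ be the conditional law of $\xi_i$ given $Z_i$. It has a density $g_i$, since $S$ takes finitely many values and the rest of $Z_i$ is independent of $\xi_i$. By (4),
$$cw\le2\sum_i\mathbb EJ_\sigma(\mu_i).\tag{12}$$
Prop. 2.1(a) now gives $\sigma\ge cw/m$, which is the first claim.

*Step 2: the cost of sharp posteriors.* We claim that
$$\sum_i\mathbb E\,\mu_i\{g_i>L\}\le\frac{8B}{\log L}\qquad\text{for all }L\ge120.\tag{13}$$
Given $W=(t,\theta,y)$, the $\xi_i$ are independent. Each is uniform on an interval $A_i$, one of the two pieces obtained by cutting $[0,1)$ at $-(t_i+\theta_i)\bmod1$. Therefore
$$\sum_iI(\xi_i;S\mid W)\le I(\xi;S\mid W)\le B.$$

Given $(S,W)$, the law of $\xi_i$ is $\mu_i$ conditioned on $A_i$. Its likelihood ratio to the uniform law on $A_i$ is
$$\Lambda_i=\frac{g_i(\xi_i)\,|A_i|}{\mu_i(A_i)}\ge g_i(\xi_i)\,|A_i|.$$
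Integrating the inequality $z\log z-z+1\ge z(\log z-1)_+$ against that uniform law gives
$$I(\xi_i;S\mid W)\ge\mathbb E(\log\Lambda_i-1)_+.$$
The cut falls in $[\frac14,\frac34]$ with probability at least $\frac14$, independently of $(\xi_i,Z_i)$. In that case $|A_i|\ge\frac14$. Since $\log(L/4)-1\ge\frac12\log L$, we get
$$I(\xi_i;S\mid W)\ge\tfrac18\log L\cdot\mathbb P(g_i(\xi_i)>L).$$
The last probability equals $\mathbb E\mu_i\{g_i>L\}$, which proves (13).

*Step 3: splitting the posteriors.* Put $b=B/(m\sigma)$ and $L=120+\sqrt b$. Split $\mu_i$ into its restrictions to
$$\{g_i\le120\},\qquad\{120<g_i\le L\},\qquad\{g_i>L\}.$$
By (13), the expected masses of the last two parts, averaged over $i$, are at most $C\sigma b$ and $8\sigma b/\log L$. Apply Prop. 2.1(b) with $h=\sigma$ to the first two parts, and Prop. 2.1(a) to the third. Subadditivity, Jensen's inequality and (12) give
$$w\le Cm\sigma^2\Big(\log(1+\tfrac1\sigma)+L\log(2+Cb)+\frac b{\log L}\Big).$$
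With $\kappa=w/(m\sigma^2)$ and $\sigma\ge cw/m$, this implies
$$\kappa\le C\log(m/w)+\frac{Cb}{\log(2+b)}.$$
If the constant in $\eta\le c\eta_0$ is small enough, then $\kappa\ge2$ and the first term is at most $\kappa/2$. Thus $b\ge c\kappa\log(2+b)$. This gives first $b\ge c\kappa$, and then $b\ge c\kappa\log(25\kappa)$. Since $B=m\sigma b$ and $25\kappa=w/(m\eta^2)$, the second claim follows. ∎

## 4 Matching constructions

We now give three schemes. The first two use a record, and the third covers budgets too small to help. None of the records depends on the entries of $\Phi$.

**A. Repeated rows:** When a row is repeated, the average of its outputs depends only on the empirical distribution of the corresponding dither values. This distribution has a short approximate description.

Fix $m_0=\lceil Cw\rceil$ as in (F2), and let $\Phi_0$ be Gaussian with $m_0$ rows. Form $\Phi$ by repeating each row $L=\lfloor m/m_0\rfloor$ times and appending $m-Lm_0$ zero rows. Then $\mathbb E\|\Phi u\|^2\le m\|u\|^2$. For $C_0$ large we have $Lm_0\ge0.9m$, so $\Phi$ has the RIP$(\mathcal K-\mathcal K,\frac12)$ with probability at least $0.99$.

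**Proposition 4.1 (Scheme for repeated rows).** *For this matrix and $B\ge400m_0$, there is a $B$-bit scheme with accuracy $C\delta w/\sqrt{m\min(B,m)}$ on $\mathcal K$.*

*Proof.* Put $N=\min(L,\lfloor B/(400m_0)\rfloor)$ and $\tau=(LN)^{-1/2}\le1/N$. For one group of repeated rows, with dither values $\xi_1,\dots,\xi_L$, define
$$\beta(s)=\frac1L\sum_{l=1}^L\lfloor s+\xi_l\rfloor-s.$$
This function is $1$-periodic and $\beta(0)=0$. Each increment $\beta(s)-\beta(s')$ is an average of $L$ independent centered variables, bounded by $1$ and with variance at most $|s-s'|$.

*Record.* We store $\hat\beta=\tau\lfloor\beta/\tau\rfloor$ on the grid $\frac1N\mathbb Z$. Each of the $N$ successive increments of $\hat\beta/\tau$ over one period is an integer $p$ with $\mathbb E|p|\le2$. A signed unary code uses $|p|+2$ bits for it. The expected length over all groups is thus at most $4m_0N$. We pad or truncate to $400m_0N\le B$ bits. Truncation has probability at most $0.01$ and is counted as a failure.

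*Decoder.* Let $\lambda$ be the unquantized measurement of the group. Its average output is $\bar y=\lambda+\beta(\lambda)$. Choose a grid point $\hat s$ minimizing $|s+\hat\beta(s)-\bar y|$, and set $\hat\lambda=\bar y-\hat\beta(\hat s)$.

*Error.* Fix $\Phi_0$. Enumerate the grid as $s_j=s_0+j/N$, with $s_0$ nearest to $\lambda$, and put $D_j=\beta(s_j)-\beta(\lambda)$. Expanding the fourth moment and using $N\le L$ gives
$$\mathbb ED_j^4\le4(|j|+1)^2\tau^4.$$
If $\hat s=s_j$, then $|\hat\lambda-\lambda|\le|D_j|+\tau$. In that case, comparison with $s_0$ also shows that $|D_j|+|D_0|\ge(|j|-3)/N$. For $|j|\ge4$, Bernstein's inequality therefore gives
$$\mathbb P(\hat s=s_j)\le4e^{-c|j|L/N}\le4e^{-c|j|}.$$
By Cauchy–Schwarz,
$$\mathbb E(\hat\lambda-\lambda)^2\le2\tau^2+2\sum_j(\mathbb ED_j^4)^{1/2}\,\mathbb P(\hat s=s_j)^{1/2}\le C\tau^2.$$
With probability at least $0.99$, the $m_0$ estimates thus approximate $\Phi_0x$ within $C\tau\sqrt{m_0}$. The program in (F2) then recovers $x$ within $C\tau\le Cw/\sqrt{m\min(B,m)}$. The total failure probability is at most $0.03$. ∎

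**B. Block minima:** For Gaussian matrices, we store the smallest dither value in each block of rows, without saying which row attains it. Omitting this index gives the logarithm in (3) instead of $\log(1/\eta)$.

**Proposition 4.2 (Scheme for Gaussian matrices).** *Let $\Phi$ be Gaussian and $Cw/m\le\eta\le\frac12\sqrt{w/m}$. There is a scheme with accuracy $\delta\eta$ on $\mathcal K\cap\mathbb S^{n-1}$ that uses at most $C\frac w\eta\log\frac w{m\eta^2}$ bits.*

*Proof.* Let $C_1,C_2$ be large constants, and put
$$\tau=\eta/C_2,\qquad N=\lceil C_1w/\tau\rceil\le m,\qquad\kappa=\frac w{m\tau^2}\ge4.$$
Take $N$ disjoint blocks of $\ell=\lfloor m/N\rfloor$ rows.

*Record.* For each block $j$, store $p_j=\lfloor\tau^{-1}\min_{i\in\text{block }j}\xi_i\rfloor$. We have $\mathbb Ep_j\le1/(\tau\ell)\le C\kappa$. With probability at least $0.99$, therefore, $\sum_jp_j\le C'\kappa N$. The number of such sequences of nonnegative integers is at most $(e(1+C'\kappa))^N$. Allowing one extra symbol for failure, the record takes at most $CN\log\kappa$ bits, which is the stated budget.

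*Decoder.* Let $\hat x$ minimize $\|z\|_\sharp$ subject to
$$\langle a_i,z\rangle\le y_i+1-\tau p_j\quad\text{for every block }j\text{ and every row }i\text{ in it}.$$
The signal is feasible, since $\langle a_i,x\rangle+\xi_i<y_i+1$ and $\xi_i\ge\tau p_j$. By (F1), the direction of $\hat x-x$ lies in $\mathcal D$ unless $\hat x=x$.

*Error.* Condition on $\xi$. Let $a_j^*$ and $\xi_j^*$ be the row and the dither value attaining the minimum in block $j$. The $a_j^*$ are independent standard Gaussian vectors. Let $\chi_j$ indicate that the fractional part of $\langle a_j^*,x\rangle+\xi_j^*$ is at least $1-\tau$.

When $\chi_j=1$, the corresponding constraint gives $\langle a_j^*,\hat x-x\rangle\le2\tau$. Thus the positively homogeneous function $\Psi(u)=\sum_j\chi_j\langle a_j^*,u\rangle_+$ satisfies
$$\Psi(\hat x-x)\le2\tau\sum_j\chi_j.\tag{14}$$

To bound $\Psi$ from below, write $a_j^*=\zeta_jx/R+g_j$ with $g_j\perp x$. The variable $\chi_j$ depends only on $\zeta_j$, which is independent of $g_j$. Since $R\ge1$, the values of $\zeta_j$ giving $\chi_j=1$ occupy a length between $\tau/2$ and $2\tau$ in every unit interval. Hence, for both signs,
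$$\mathbb P(\chi_j=1,\ \pm\zeta_j\in[1,2])\ge c\tau,\qquad\mathbb E\chi_j(1+\zeta_j^2)\le C\tau.\tag{15}$$

Fix a unit vector $u$, with component $u_\perp$ orthogonal to $x$. Choose the sign in (15) to be that of $\langle u,x\rangle$. Independently, $\langle g_j,u\rangle\ge\|u_\perp\|$ with probability at least $0.15$. On both events together, $\langle a_j^*,u\rangle\ge1$. So $\mathbb E\Psi(u)\ge cN\tau$.

Let $\varepsilon_j$ be independent random signs. Symmetrization and contraction [17] give
$$\mathbb E\sup_{u\in\mathcal D}|\Psi(u)-\mathbb E\Psi(u)|\le4\,\mathbb E\sup_{u\in\mathcal D}\Big|\Big\langle\sum_j\varepsilon_j\chi_ja_j^*,u\Big\rangle\Big|\le C\sqrt{N\tau w}.$$
For the last inequality, the component along $x$ has second moment at most $CN\tau$ by (15). Given the $\chi_j$, the orthogonal component is $(\sum_j\chi_j)^{1/2}$ times a projected standard Gaussian vector, so (F1) applies.

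Since $N\tau\ge C_1w$, Markov's inequality shows that, for $C_1$ large and with probability at least $0.98$,
$$\inf_{u\in\mathcal D\cap\mathbb S^{n-1}}\Psi(u)\ge cN\tau\qquad\text{and}\qquad\sum_j\chi_j\le CN\tau.$$
Then (14) gives $\|\hat x-x\|\le C\tau$, with $C$ independent of $C_2$. Taking $C_2\ge C$ completes the proof. ∎

**C. No record:** A measurement has little variance when its unquantized value is close to an integer. Giving such measurements more weight in the back projection attains $\eta_0$.

**Proposition 4.3 (Weighted back projection).** *For Gaussian $\Phi$, there is a $0$-bit scheme with accuracy $C\delta\eta_0$ on $\mathcal K$.*

*Proof.* We use three disjoint batches of $m'=\lfloor m/3\rfloor$ rows. We first analyze a correction step applied to a fixed estimate $z$ with a fresh batch.

Write $z=\|z\|\mathbf e$ with $\mathbf e$ a unit vector. Let $\psi\ge0$ be bounded, with $\mathbb E\psi(\langle a_i,z\rangle)=1$. Put $\psi_i=\psi(\langle a_i,z\rangle)$, $\Delta_i=y_i-\langle a_i,z\rangle$, and
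$$p=z+\frac1{m'}\sum_i\Delta_i\big(\langle a_i,\mathbf e\rangle\mathbf e+\psi_iP_{\mathbf e^\perp}a_i\big),\qquad z^+=\mathcal P_{\mathcal K}(p).$$
We have $\mathbb E[\Delta_i\mid a_i]=\langle a_i,x-z\rangle$, and $\psi_i$ depends only on $\langle a_i,\mathbf e\rangle$. Hence $\mathbb Ep=x$. Expanding $\|p-z^+\|^2\le\|p-x\|^2$ and using (F1) gives
$$\|z^+-x\|\le2\sup_{u\in\mathcal D}\langle p-x,u\rangle.$$

Choose a unit vector $\mathbf e'\perp\mathbf e$ with $x\in\operatorname{span}(\mathbf e,\mathbf e')$. The two coordinates of $p-x$ in this plane are centered averages. Condition on the dither and on the components of the rows in the plane. The remaining part of $p-x$ is then a projected standard Gaussian vector multiplied by $(\sum_i\Delta_i^2\psi_i^2)^{1/2}/m'$. By (F1),
$$\mathbb E\|z^+-x\|^2\le\frac Cm\,\mathbb E\Big[\Delta_i^2\langle a_i,\mathbf e\rangle^2+\Delta_i^2\psi_i^2\big(\langle a_i,\mathbf e'\rangle^2+w\big)\Big].\tag{16}$$
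Let $D(s)=\operatorname{dist}(s,\mathbb Z)$. Since $\operatorname{Var}(y_i\mid a_i)\le D(\langle a_i,x\rangle)$,
$$\mathbb E[\Delta_i^2\mid a_i]\le D(\langle a_i,z\rangle)+|\langle a_i,x-z\rangle|+\langle a_i,x-z\rangle^2.\tag{17}$$

On the first batch, (F2) with $\tau=1$ gives $z_1$ with $\|z_1-x\|\le3$. On the second, we correct $z_1$ using $\psi=1$. By (16), (17) and Markov's inequality, the result $z_2$ satisfies
$$\|z_2-x\|\le C\gamma^2,\qquad\gamma:=(w/m)^{1/4}.$$
Each of these two stages fails with probability at most $0.01$.

On the third batch, we correct $z_2$ using
$$\psi(s)=\frac1{\Lambda\,(D(s)+\gamma)},\qquad\Lambda=\mathbb E\frac1{D(\zeta)+\gamma},\qquad\zeta\sim\mathcal N(0,\|z_2\|^2).$$
The variable $\zeta$ is a difference of two i.i.d. variables. For $0<s\le1$, split $\mathbb R/\mathbb Z$ into $\lceil1/s\rceil$ equal arcs. The two variables fall in the same arc with probability at least $s/2$, so $\mathbb P(D(\zeta)\le s)\ge s/2$. It follows that
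$$\Lambda\ge\int_\gamma^1\frac{\mathbb P(D(\zeta)\le s)}{(s+\gamma)^2}\,ds\ge\frac18\log\frac1\gamma.$$

By (17),
$$\mathbb E[\Delta_i^2\psi_i^2\mid a_i]\le\frac{\psi_i}\Lambda+\frac{|\langle a_i,x-z_2\rangle|+\langle a_i,x-z_2\rangle^2}{\Lambda^2\gamma^2}.$$
The weight $\psi_i$ has mean $1$ and is independent of $\langle a_i,\mathbf e'\rangle$. Since $\|z_2-x\|\le C\gamma^2$, the right side has expectation at most $C/\Lambda$, and this remains true after multiplication by $\langle a_i,\mathbf e'\rangle^2$. Also, $\mathbb E\Delta_i^2\langle a_i,\mathbf e\rangle^2\le C$ by (17).

Thus (16) bounds the final mean squared error by $\frac Cm(1+w/\Lambda)$. This is at most $C\eta_0^2$, because $\log m\le w$. Markov's inequality completes the proof. ∎

We can now assemble the two trade-offs. The lower bound in (2) is Theorem 3.1. For the upper bound, use Prop. 4.3 if $B<400m_0$, and the better of Props. 4.1 and 4.3 otherwise. Since $p\log(m/p)$ increases for $p\le m/e$, we have $\mathcal E(w,B)/\mathcal E(d,B)\le w/d$. The ratio $w/d$ is $1$ for low-rank matrices and $\log(en/k)$ for sparse vectors. The three cases of (3) follow from Prop. 4.3, Prop. 4.2 and Theorem 3.2.

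## 5 Conclusion

For $\delta\le1$ and $C_0w\le m\le e^w$, we have related the attainable error in model (1) to the amount of dither information kept. If none is kept, no RIP matrix and no decoder can improve the $m^{-1/2}$ decay of PBP by more than the square root of a logarithm. With $B$ bits, (2) gives the optimal error up to constants for low-rank matrices, and up to a factor $\log(en/k)$ for sparse vectors. For Gaussian matrices, unit-norm signals and records of the dither alone, (3) gives the number of bits up to constants.

The lower bounds rely on the independence of the dither values, so they do not apply to a dither expanded from a short shared seed. The upper bounds are non-uniform. It remains to close the logarithmic gap for sparse vectors, and to decide whether a record that depends on the Gaussian matrix can beat (3). Theorem 3.1 limits any such gain.
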